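# Slow mixing of local MCMC on Markov equivalence classes of sparse directed acyclic graphs with two hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jia and Yu sample Markov equivalence classes of sparse directed acyclic graphs (DAGs) by a reversible chain built from a perfect set of operators. They propose to adapt the chain to model spaces with further constraints. We show that a small change in the constraints can make this chain, and every other local chain, take stretched exponential time. Consider $p$ vertices carrying at most $rp$ edges, $r\ge1$, together with two hubs whose degree bounds are of order $D$, where $p^{1/3}(\log p)^{2/3}\ll D\ll p$. The operators remain perfect on this space. However, the mixing time is at least $\exp\{cD^{3/2}/\sqrt p\}$, even if a step may alter $o(D^{3/2}/(\sqrt p\log p))$ edges. The bottleneck is the set of classes in which the hubs can be causally unordered. We determine its size, including the constant in the exponent.

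## 1. Introduction

Observational data identify a causal DAG only up to Markov equivalence, so sets of equivalence classes are natural model spaces. These sets are too large to list, and they are usually studied by sampling.

He, Jia and Yu [9] construct a reversible irreducible chain on the classes with $p$ vertices and at most $n$ edges. They prove that a reweighted average along the chain is consistent, and they observe fast convergence for $n/p=1.5$. They also propose two extensions. The construction can be adapted to degree constraints ([9], Section 3), and rare classes can be reached by constraining the space ([9], Section 5). It is natural to ask whether fast convergence survives such changes.

Bernstein and Tetali [3] give another proof of irreducibility, and they exhibit classes that are close in Hamming distance but far apart for the chain. Their exponential lower bound concerns a different chain, which moves among the DAGs of one class. Zhou and Chang [15] study samplers under degree constraints when the target is a posterior distribution. Schmid and Sly [12] show that the numbers of classes and of DAGs have a bounded ratio when there is no sparsity constraint. In contrast, Jahn, Eberhardt and Schulman [10] show that sparse random DAGs have nearly exponentially large classes, so estimates for DAGs do not transfer directly to sparse classes. To our knowledge, no superpolynomial lower bound has been published for the chain of [9] on a space defined by edge and degree constraints.

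In this paper, we prove such a bound for spaces in which two vertices have large degree. It holds for all local chains with a nearly uniform target, and it involves no data and no prescribed adjacencies.

One obstacle is elementary. A common neighbor of two hubs has three admissible orientations once the order of the hubs is fixed, but only two if they are to be unordered. Hubs of degree $D$ should have about $D^2/p$ common neighbors, which suggests trouble only beyond $D=\sqrt p$. We show that the true exponent has order $D^{3/2}/\sqrt p$. Local chains therefore fail already at degree $p^{1/3+\varepsilon}$.

### 1.1. Equivalence classes and completed PDAGs

We identify a class $\mathcal C$ with its completed partially directed acyclic graph (completed PDAG), and write $G\in\mathcal C$ if the DAG $G$ belongs to it. The *chain components* are the connected components of the undirected edges. We use the following standard facts.

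**Lemma 1** (Verma and Pearl [14], Andersson et al. [2], Chickering [4, 5]).

1. *Two DAGs are equivalent exactly when their skeletons and $v$-structures agree. Any two DAGs of a class are linked within the class by single edge reversals.*
2. *Each chain component is chordal, and its vertices have the same parents in $\mathcal C$. The DAGs of $\mathcal C$ are obtained by orienting each component, independently, without directed cycles or $v$-structures.*
3. *Such an orientation of a component has a unique source. It can be chosen so that a given clique comes first, in a given order.*

### 1.2. Local Markov chains on completed PDAGs

**Definition 1** (Local chain). A Markov chain $\{e_t\}$ on a set $\mathcal S$ of classes is *$L$-local* if, for every possible transition from $\mathcal C$ to $\mathcal C'$, some $G\in\mathcal C$ and $G'\in\mathcal C'$ have edge sets with symmetric difference of size at most $L$.

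One step may still change many edges of the completed PDAG. The insertions and deletions of greedy equivalence search [6] are 1-local.

The chain of [9] chooses uniformly among $M(\mathcal C)$ operators of the types InsertU, DeleteU, InsertD, DeleteD, MakeV and RemoveV. An operator set is *perfect* if it is valid, distinguishable, reversible and irreducible. In that case the stationary distribution is proportional to $M(\mathcal C)$, and the uniform mean of a function $f$ is estimated consistently by

$$
\hat f_T=\frac{\sum_{t=1}^T f(e_t)/M(e_t)}{\sum_{t=1}^T1/M(e_t)}.\tag{1.1}
$$

**Lemma 2.** *The chain of He, Jia and Yu is 2-local.*

*Proof.* By Lemmas 6–11 of [9], insertions are inverses of deletions, and MakeV is the inverse of RemoveV. The proof of Lemma 4 of [9] realizes RemoveV by one edge reversal.

DeleteU $x-y$ requires the set $N_{xy}$ of common undirected neighbors to be a clique. Choose $G\in\mathcal C$ in which $N_{xy},x,y$ come first in their component. DeleteD $x\to y$ requires the set $N_y$ of undirected neighbors of $y$ to be a clique. Choose $G$ in which $N_y,y$ come first. In both cases $x$ and $y$ have the same common children in $G$ as in $\mathcal C$. Deleting $x\to y$ from $G$ therefore gives the same $v$-structures as deleting the edge from $\mathcal C$, and so gives a DAG of the resulting class. ∎

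In Section 2, we describe a bottleneck shared by all local chains. Section 3 gives its size in sparse spaces with two hubs and draws the consequences. Section 4 discusses the scope of the results, and the Appendix proves the main theorem.

## 2. A bottleneck for local Markov chains

Fix two vertices $u,v$. They are *unordered* in a DAG if neither is an ancestor of the other.

**Definition 2** (Bottleneck). Let $\mathcal S_{uv}$ be the set of classes in $\mathcal S$ in all of whose DAGs $u$ is an ancestor of $v$, and define $\mathcal S_{vu}$ likewise. Let $\mathcal B_L$ be the set of classes in $\mathcal S$ containing a DAG in which $u,v$ become unordered after at most $L$ edges are deleted.

Let $t_{\rm mix}$ be the first time at which the total variation distance from the stationary distribution is at most $1/4$ for every initial state. The next proposition is an instance of the usual bottleneck argument ([11], Chapter 7).

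**Proposition 1.** *Let $L\ge1$. Then $\mathcal S=\mathcal S_{uv}\cup\mathcal S_{vu}\cup\mathcal B_L$, and a run of an $L$-local chain that avoids $\mathcal B_L$ stays in one of $\mathcal S_{uv},\mathcal S_{vu}$. If $\pi$ is the stationary distribution, then*

$$
t_{\rm mix}+1\ge\frac{\min\{\pi(\mathcal S_{uv}),\pi(\mathcal S_{vu})\}}{4\pi(\mathcal B_L)}.\tag{2.1}
$$

*Proof.* Let $G\in\mathcal C\notin\mathcal B_L$, and suppose that $u$ is an ancestor of $v$ in $G$. The same is then true in every DAG that lacks at most $L$ edges of $G$. With Lemma 1(1), this proves the first two claims.

Suppose that $\pi(\mathcal S_{uv})\le\pi(\mathcal S_{vu})$, and start from $\pi$ conditioned on $\mathcal S_{uv}$. The chain visits $\mathcal B_L$ by time $t$ with probability at most $(t+1)\pi(\mathcal B_L)/\pi(\mathcal S_{uv})$. Otherwise it is still in $\mathcal S_{uv}$, which has mass at most $1/2$. This gives (2.1). ∎

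## 3. Completed PDAGs with sparsity constraints and two hubs

Take $p$ *ordinary* vertices and two *hubs* $u,v$. A graph has *type* $(n,D_1,D_2)$ if it has $n$ edges between ordinary vertices and the hubs have degrees $D_1,D_2$.

**Definition 3** (Model spaces with two hubs). Let $\mathcal S^{=}$ be the set of classes of type $(n,D_1,D_2)$. Let $\mathcal S^{\le}$ be the set of classes whose type is at most $(n,D_1,D_2)$ in each coordinate.

We allow any model space with $\mathcal S^=\subseteq\mathcal S\subseteq\mathcal S^\le$. One example is $\mathcal S^\le$, which is defined by upper bounds alone. Another is the sparse space of [9], with at most $n+D_1+D_2$ edges, constrained to the rare classes in which $u,v$ have degrees $D_1,D_2$.

Put $D=D_1+D_2$ and $K=D^{3/2}/\sqrt p$. From now on we assume that, as $p\to\infty$,

$$
n/p\to r\in[1,\infty),\qquad D_1\asymp D_2,\qquad D=o(p),\qquad K/\log p\to\infty.\tag{3.1}
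$$

The last condition says that $D\gg p^{1/3}(\log p)^{2/3}$.

### 3.1. The size of the bottleneck

For $\alpha>0$, let $s(\alpha)\in(0,1)$ solve $(1-s)e^s=(1+\alpha)e^{-\alpha}$. Define

$$
\psi=\max_{\alpha>0}\{s(\alpha)^2/2-\alpha\log\alpha\},\qquad
\lambda_r=r-1+\sqrt{(r-1)^2+2\psi},
$$

$$
\gamma_r=\frac{2\sqrt{2\lambda_r}}{3(1+\lambda_r)^{3/2}},\qquad
\Gamma=\gamma_r\,\frac{(D_1+D_2)^{3/2}-D_1^{3/2}-D_2^{3/2}}{\sqrt p}.\tag{3.2}
$$

Then $\Gamma\asymp K$. Numerically, $\psi\approx0.419$. For the ratios $r=1.2,\ 1.5,\ 3$ used in [9], we have $\gamma_r\approx0.322,\ 0.289,\ 0.163$.

**Theorem 1** (Size of the bottleneck). *Assume (3.1). Let $\mathcal S^=\subseteq\mathcal S\subseteq\mathcal S^\le$ and $0\le L=o(K/\log p)$. Then*

$$
\frac{|\mathcal B_L|}{|\mathcal S|}=e^{-(1+o(1))\Gamma},\qquad
\frac{\min\{|\mathcal S_{uv}|,|\mathcal S_{vu}|\}}{|\mathcal S|}=e^{-o(\Gamma)}.
$$

The proof is in Appendix A.2. Informally, the exponent arises as follows. At these densities, acyclicity makes the descendants of $u$ grow like order $D$ critical branching processes. Their total size is below $t$ with probability about $\exp(-cD^2/t)$. The parents of $v$ avoid $t$ given vertices with probability about $\exp(-ctD/p)$. The two costs balance at $t\asymp\sqrt{Dp}$, where both exponents have order $K$.

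### 3.2. Consequences for mixing times and estimators

Proposition 1 and Theorem 1 give the following bound directly. Reversibility is not needed.

**Corollary 1** (All local chains are slow). *Under the assumptions of Theorem 1, consider an $L$-local chain on $\mathcal S$ with $L\ge1$, whose stationary distribution satisfies $\max\pi/\min\pi\le e^{o(K)}$. Then $t_{\rm mix}\ge e^{(1-o(1))\Gamma}$.*

For example, if $r=1.5$ and $D_1=D_2=\lfloor\sqrt p\rfloor$, then $t_{\rm mix}\ge\exp(0.23\,p^{1/4})$ for large $p$.

**Corollary 2** (The chain of He, Jia and Yu). *Assume (3.1), and retain those operators of [9] whose initial and resulting classes lie in $\mathcal S^\le$.*

1. *This operator set is perfect, and its chain has $t_{\rm mix}\ge e^{(1-o(1))\Gamma}$.*
2. *Let $D_1=D_2$ and let $f$ be the indicator of $\mathcal S_{uv}$. The uniform mean of $f$ tends to $1/2$. Fix $\varepsilon>0$, let $T\le e^{(1-\varepsilon)\Gamma}$, and start from the uniform or the stationary distribution. Then $\hat f_T\in\{0,1\}$ with probability tending to one.*

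*Proof.* Validity, distinguishability and reversibility are inherited from Theorem 1 of [9]. Every class can be led to the empty graph by operators that add no adjacency ([9], proof of Theorem 5; see also [3], Section 4). This path stays in $\mathcal S^\le$, which gives irreducibility. Since $1\le M(\mathcal C)\le p^{O(1)}$, Lemma 2 and Corollary 1 prove (1).

For (2), symmetry gives $|\mathcal S_{uv}|=|\mathcal S_{vu}|$, and all other classes lie in $\mathcal B_2$. The run meets $\mathcal B_2$ with probability at most $p^{O(1)}(T+1)|\mathcal B_2|/|\mathcal S^\le|=o(1)$. Otherwise $f$ is constant along the run. ∎

Part (2) also holds for the accelerated estimator of [9], which changes only the weights in (1.1).

## 4. Conclusions and discussion

Perfect operators guarantee consistency, but this guarantee cannot in general be strengthened to convergence in polynomial time. Reserving $p^{1/3+\varepsilon}$ edges for each of two vertices is enough to prevent it, and no other choice of local operators helps. The quantity estimated wrongly in Corollary 2 is a basic causal one: whether one hub is an ancestor of the other.

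Theorem 1 is sharp for the size of the bottleneck. We have not proved a matching upper bound on the mixing time, or rapid mixing for $D\le p^{1/3}$. We make no claim about the unconstrained sparse space of [9], or about a degree bound common to all vertices. Moves that redraw all edges at a hub fall outside Corollary 1, and they are natural candidates for crossing the bottleneck.

## Appendix: Preliminary results and proof of Theorem 1

Appendix A.1 collects estimates for random forests and solves a maximization problem. Appendix A.2 encodes graphs by forests and proves Theorem 1.

Describing a graph by a search forest and a set of free pairs is a classical idea; see Gessel and Sagan [8]. Counting those pairs by the area under a random walk goes back to Spencer [13], and a depth-first version appears in [1]. Dovgal et al. [7] analyze the phase transition of sparse DAGs by generating functions. Their work guided our calculation, although we do not use its results.

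Put $\tau=\lceil\sqrt{Dp}\rceil$. By (3.1),

$$
\log p+\frac{D^2}p+\frac{\tau^{3/2}}p=o(K),\qquad K\ll D\ll\tau\ll p,\qquad \frac{\tau D}p\sim\frac{D^2}\tau\sim K.\tag{A.1}
$$

A small $\varepsilon>0$ is held fixed as $p\to\infty$. Constants do not depend on $\varepsilon$ unless it appears as a subscript.

### A.1. Three preliminary results

A plane forest $\mathbf t$ with $h$ trees and $|\mathbf t|=k$ vertices is described by its numbers of children $\xi_1,\dots,\xi_k$ in depth-first order. The sequences that occur are those for which $X_j=h+\sum_{i\le j}(\xi_i-1)$ first reaches zero at $j=k$. Define the *weight* and the *area* by

$$
q(\mathbf t)=\prod_{j=1}^k\frac{e^{-1}}{\xi_j!},\qquad \operatorname{ar}(\mathbf t)=\sum_{j=1}^kX_j .
$$

We use the same weight for any finite sequence. On forests with $h$ trees, $q$ is the law of $h$ independent Galton–Watson trees with Poisson(1) offspring. If $t_i$ is the $i$th tree from the end, then

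$$
\operatorname{ar}(\mathbf t)=\sum_i(i-1)|t_i|+\sum_i\operatorname{ar}(t_i).\tag{A.2}
$$

For one tree, write $\sum_tq(t)e^{-x|t|}=e^{-\sigma(x)}$. Decomposing at the root gives $x=\sigma-1+e^{-\sigma}$. Thus $\sigma$ is increasing and concave, and $\sigma(x)\sim\sqrt{2x}$ as $x\downarrow0$.

A *ramp* of length $k$ and height $h$ is a sequence $\xi_1,\dots,\xi_k$ for which the partial sums of $\xi_i-1$ stay in $[0,h+C_0\sqrt k]$ and end at $h$. Here $C_0$ is a large absolute constant.

**Lemma 3** (Trees and ramps).

1. *Under $q$, a tree has $k$ vertices with probability $O(k^{-3/2})$. Given this size, its mean area is $O(k^{3/2})$.*
2. *For $0\le h\le k$, the ramps of length $k$ and height $h$ have total weight at least $ck^{-3/2}e^{-h^2/k}$.*

*Proof.* Condition $k$ independent Poisson(1) variables on having sum $j\le2k$. They become multinomial. Let $\Omega$ be the largest value of $|\sum(\xi_i-j/k)|$ over cyclic intervals. It is invariant under rotation, and $\mathbb E\Omega=O(\sqrt k)$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

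The sum $j=k-1$ has probability $O(k^{-1/2})$. By the cycle lemma, exactly one of the $k$ rotations then describes a tree, and for it $X_i\le1+\Omega$. This proves (1).

By Stirling's formula, the sum $j=k+h$ has probability at least $ck^{-1/2}e^{-h^2/k}$. Given this sum, $\Omega\le C_0\sqrt k$ with probability at least $1/2$. In that case the rotation starting just after a minimum of the partial sums is a ramp. This proves (2). ∎

To *pad* a nonempty forest by $j$ vertices, insert $\lceil j/\tau\rceil$ ramps of height zero just before its last term. The ramps have total length $j$, and all but the last have length $\tau$. Since $X=1$ at the point of insertion, the result is a forest with the same number of trees.

The choices for each ramp have total weight at least $p^{-O(1)}$ and add area $O(\tau^{3/2})$. Suppose that each unit of area is penalized by a factor $e^{-O(1/p)}$. By (A.1), the padded forests then have total penalized weight at least

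$$
\exp\{-o(K+jD/p)\}\tag{A.3}
$$

times that of the original forest, uniformly in $j\le p$.

**Lemma 4** (Forests with an area penalty). *Let $x\asymp1/p$, let $g,h=O(p)$ be nonnegative integers, and put $S=\sum_{i=0}^{h-1}\sigma(x(g+i))$. Summing over forests with $h$ trees,*

$$
\sum_{\mathbf t}q(\mathbf t)e^{-x(\operatorname{ar}(\mathbf t)+g|\mathbf t|)}\le e^{-S}.
$$

*If $g\ge1$ and $\kappa>0$ is fixed, at least $e^{-S-O(\log p)}$ is contributed by forests with*

$$
|\mathbf t|\le(1+\kappa)\sigma(x(g+h))/x,\qquad \operatorname{ar}(\mathbf t)\le h|\mathbf t|+O(p\log p).
$$

*Proof.* For the upper bound, drop the second sum in (A.2).

For the lower bound, put $x_i=x(g+i-1)$ and draw the trees independently with laws $q(t)e^{\sigma(x_i)-x_i|t|}$. Their mean total size is $\sum_i\sigma'(x_i)$, which is at most $\sigma(x(g+h))/x$ by concavity. By Lemma 3(1), $\mathbb E\operatorname{ar}(t_i)=O(\sum_{k\ge1}e^{-x_ik})=O(1/x_i)$, and these bounds sum to $O(p\log p)$. By Markov's inequality, with probability bounded away from zero, the stated size bound holds and $\sum_i\operatorname{ar}(t_i)=O(p\log p)$. Now apply (A.2). ∎

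Put $\theta(\alpha)=1-(1+\alpha)e^{-\alpha}$. For $\alpha,\eta\ge0$, define

$$
\Psi(\alpha,\eta)=-\alpha\log\alpha+\eta\log\frac{e\,\theta(\alpha)}\eta-\int_0^\eta\sigma(x)\,dx ,
$$

where the middle term is zero if $\eta=0$.

**Lemma 5** (The maximum of $\Psi$). *The maximum of $\Psi$ is $\psi$. Every maximizer has $1/e<\alpha<1/2$ and $\eta>0$. The largest value $\mu$ of $\alpha+\sigma(\eta)$ at a maximizer satisfies $\mu<\sqrt{2\psi}$.*

*Proof.* The function is upper semicontinuous and tends to $-\infty$ at infinity, so its maximizers form a nonempty compact set. They are interior, because $\Psi(0,\eta)\le0<\Psi(1/e,0)$ and $\partial_\eta\Psi(\alpha,0+)=\infty$ for $\alpha>0$.

Write $s=\sigma(\eta)$, so that $\eta=s-1+e^{-s}$ and $\int_0^\eta\sigma=s^2/2-1+(1+s)e^{-s}$. The function is concave in $\eta$, and $\partial_\eta\Psi=0$ reads $\theta(\alpha)=\eta e^s$. This means $s=s(\alpha)$, and then $\Psi=s^2/2-\alpha\log\alpha$. Hence the maximum is $\psi$.

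At a maximizer, $\partial_\alpha\Psi=0$ gives $1+\log\alpha=\alpha e^{-\alpha-s}$. The right side lies in $(0,1/e)$, so $1/e<\alpha<0.54$. Hence $(1+\alpha)e^{-\alpha}<0.95<\frac34e^{1/4}$, and $s>1/4$. Substituting again gives $1+\log\alpha<0.54\,e^{-0.79}<1/4$, and so $\alpha<1/2$.

Also $s<\alpha$, since $(1-\alpha)e^\alpha<(1+\alpha)e^{-\alpha}$. Therefore $\alpha+2s<3/2<-2\log\alpha$, which is equivalent to $(\alpha+s)^2<2\psi$. ∎

### A.2. Proof of Theorem 1

**Definition 4** (Reduced graph). For a DAG $G$, let $A=A(G)$ be the smallest set that contains every ordinary vertex without parents, and every ordinary vertex whose only parent lies in $A$. The *reduced graph* of $G$ is obtained by making the edges inside $A$ undirected.

The graph $G[A]$ is a forest whose trees are directed away from their roots, and no edge enters $A$. Moving these roots preserves $A$, acyclicity, the $v$-structures and all directed paths from a hub. In particular, the reduced graph determines the class.

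Among reduced graphs of type $(n,D_1,D_2)$ with nonadjacent hubs, let $R$ count those in which $v$ is not an ancestor of $u$, and let $I$ count those in which the hubs are unordered. Let $R_\le,I_\le$ be the sums of these counts over all types at most $(n,D_1,D_2)$. Theorem 1 follows from three statements, of which the first is the main one.

**Theorem 2.** $I=R\,e^{-\Gamma+o(K)}$.

**Theorem 3.** $R_\le\le R\,e^{o(K)}$ *and* $I_\le\le I\,e^{o(K)}$.

**Theorem 4.** *The reduced graphs counted by $R$ represent at least $Re^{-o(K)}$ classes. Those counted by $I$ represent at least $Ie^{-o(K)}$ classes.*

*Proof of Theorem 1.* Define $R',R'_\le$ by exchanging the roles of the hubs. Since $I$ and $\Gamma$ are symmetric in the hubs, Theorem 2 gives $R'=Re^{o(K)}$. Deleting an edge between the hubs does not change $A$, so $|\mathcal S|\le2(R_\le+R'_\le)$. Theorems 3 and 4 now give $|\mathcal S|=Re^{o(K)}$ and $|\mathcal B_L|\ge Ie^{-o(K)}$.

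Suppose that deleting at most $L$ edges from $G$ leaves a DAG $G^-$ with unordered hubs. Record the reduced graph of $G^-$, the deleted edges, and the roots of those trees on $A(G^-)$ that contain the head of a deleted edge. The vertices of the other trees have at most one parent in $G$, and all remaining parent sets are determined. The record therefore determines the class of $G$. Hence

$$
|\mathcal B_L|\le(L+1)(p+2)^{3L}I_\le\le Ie^{o(K)},
$$

and the first claim follows from Theorem 2.

Every class represented in $R$ lies in $\mathcal S_{uv}\cup\mathcal B_1$. Thus $|\mathcal S_{uv}|\ge Re^{-o(K)}-|\mathcal B_1|$, and similarly for $\mathcal S_{vu}$. This gives the second claim. ∎

Before proving Theorems 2–4, we give an exact counting formula in Lemma 6 and describe its typical terms in Lemma 7.

A *frame* $\varphi$ consists of:

- a set $A$ of $a$ ordinary vertices, with an undirected forest $F$ on it;
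- a set $Q_0$ of $h_0$ other ordinary vertices;
- two vertices $x_z<y_z$ of $A$ for each $z\in Q_0$.

Put $b=p-a$. A *code* $\omega=(\varphi,\mathbf t_0,\mathbf t_1,\mathbf t_2)$ consists of a frame and three plane forests with $h_0,h_1,h_2$ trees and $b$ vertices in total. Empty forests are allowed. Define

$$
N_\varphi=\sum_{z\in Q_0}|\{x\in A:x<x_z\}|+a(b-h_0)+\binom b2,\qquad N=N_\varphi-\sum_{i=0}^2\operatorname{ar}(\mathbf t_i),
$$

$$
n_0=|E(F)|+2h_0+(b-h_0-h_1-h_2),\qquad m=n-n_0,
$$

$$
W(\omega)=\frac{(b-h_0)!\,e^b}{h_1!\,h_2!}\binom Nm\prod_{i=0}^2q(\mathbf t_i)\prod_{i=1}^2\binom{p-h_i}{D_i-h_i}.\tag{A.4}
$$

Binomial coefficients out of range are zero. Let $W_g(\omega)$ be (A.4) with $N$ replaced by $N-g|\mathbf t_1|$.

**Lemma 6** (Counting by codes).

$$
R=\sum_\omega W(\omega),\qquad I=\sum_\omega W_{h_2}(\omega)\,\frac{\binom{p-h_1-h_2}{D_2-h_2}}{\binom{p-h_2}{D_2-h_2}},
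$$

*where the sums are over codes with $h_i\le D_i$ for $i=1,2$. The last ratio lies between $e^{-O(D^2/p)}$ and $1$.*

*Proof.* We explore a DAG on $k$ labeled vertices as follows. Put its sources on a stack, in label order. At each step, remove the top vertex from the stack and the graph. Then push, in label order, the vertices that have just become sources, and make them its children in a plane forest $\mathbf t$.

After step $j$ the stack has size $X_j$. The vertex just removed has an edge to each of its $\xi_j$ forest children, and no edge to the rest of the stack. Its edges to vertices that have not yet entered the stack can be chosen freely without changing the exploration. So the DAGs with a given labeled forest correspond to the subsets of $\binom k2-\operatorname{ar}(\mathbf t)$ *free pairs*.

Now take a reduced graph counted by $R$. Among the ordinary vertices, let $B_2$ be the descendants of $v$, let $B_1$ be the other descendants of $u$, and let $B_0$ be the remaining vertices outside $A$. Edges between blocks follow the order

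$$
A,\ B_0,\ u,\ B_1,\ v,\ B_2 .
$$

Let $Q_i$ be the set of sources of the subgraph on $B_i$. Each $z\in Q_0$ has at least two parents in $A$, and we let $x_z<y_z$ be the two largest. The vertices of $Q_1$ are children of $u$, and those of $Q_2$ are children of $v$. Conversely, these conditions and the block order force the blocks to be the sets just defined.

Exploring $B_0,B_1,B_2$ gives a code. There are $(b-h_0)!/(h_1!h_2!\prod\xi_j!)$ ways to label its forests. A labeling forces $n_0$ ordinary edges and leaves $N$ free pairs, of which $m$ must be edges. Finally, the neighbors of the hubs are arbitrary sets of sizes $D_1,D_2$ containing $Q_1,Q_2$, respectively. This gives (A.4).

For $I$ we use a second encoding. Let $B_*$ be the set of descendants of either hub, so that the block order is $A,B_0,\{u,v\},B_*$. Let $Q_2$ be the sources of $B_*$ adjacent to $v$, and let $Q_1$ be its other sources. Explore $B_*$ with $Q_1$ above $Q_2$ on the stack. The forest is then $\mathbf t_1$ followed by $\mathbf t_2$, with area $\operatorname{ar}(\mathbf t_1)+\operatorname{ar}(\mathbf t_2)+h_2|\mathbf t_1|$. The only other change is that the neighbors of $v$ must avoid $Q_1$. The resulting ratio is at least $(1-D/(p-D))^D$. ∎

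Define $\lambda>0$ and $w$ by

$$
n/p=1+\lambda/2-\psi/\lambda,\qquad w=\lambda/p.\tag{A.5}
$$

Then $\lambda\to\lambda_r\ge\sqrt{2\psi}>\mu$. This is where we use $r\ge1$. Fix $0<\delta<1/(3\lambda_r)$ with $(1-\delta)\lambda_r>\mu$, and put $H=\lceil\varepsilon D\rceil$.

**Definition 5** (Good code). A code is *good* if:

- **(g1)** $a\ge\delta p$;
- **(g2)** the last $H$ trees of each of the three forests (all its trees, if it has fewer) together have at least $\delta p$ vertices;
- **(g3)** $|h_i-D_i/(1+\lambda)|\le\varepsilon D$ for $i=1,2$;
- **(g4)** $\operatorname{ar}(\mathbf t_1)\le pD$, and the roots of $\mathbf t_1,\mathbf t_2$ have at most $2D$ forest children in total;
- **(g5)** $|m/N-w|\le\varepsilon w$.

Conditions (g1) and (g2) imply $N\ge a(b-h_0)\ge\delta^2p^2/2$ for large $p$.

**Lemma 7** (Most codes are good). *The codes that are not good have total weight $W$ at most $e^{-c_\varepsilon D}R$, for some $c_\varepsilon>0$.*

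*Proof.* We first replace the fixed edge count by a weight $w$ per edge. Put

$$
\widetilde W(\omega)=(b-h_0)!\,e^bw^{n_0}(1+w)^N\prod_{i=0}^2q(\mathbf t_i)\prod_{i=1}^2\binom{D_i}{h_i}p^{-h_i},\qquad Z(\lambda)=\sum_\omega\widetilde W(\omega).
$$

Then

$$
W(\omega)=e^{O(D^2/p)}\binom p{D_1}\binom p{D_2}w^{-n}\,\widetilde W(\omega)\,\mathbb P\Big\{\mathrm{Bin}\Big(N,\frac w{1+w}\Big)=m\Big\}.\tag{A.6}
$$

*(1) The total weight.* In this step $\lambda$ may be any point of a compact subset of $(\mu,\infty)$, and $w=\lambda/p$. The sum of $\widetilde W$ over frames with given $a,h_0$ equals

$$
\Lambda\,\frac{\rho_a}{a!\,(ew)^a}\,\frac{(\theta_a/w)^{h_0}}{h_0!}\prod_{i=1}^2\binom{D_i}{h_i}\lambda^{-h_i}\prod_{i=0}^2q(\mathbf t_i)(1+w)^{-\operatorname{ar}(\mathbf t_i)}.\tag{A.7}
$$

Here $\Lambda=p!(ew)^p(1+w)^{\binom p2}$ and $\theta_a=1-(1+aw)(1+w)^{-a}\le\theta(aw)$. The factor $\rho_a$ is the probability that a random graph on $a$ vertices with edge probability $w/(1+w)$ is a forest. We claim that, uniformly in $\lambda$,

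$$
\log Z(\lambda)=p\Big(\log\lambda+\frac\lambda2+\frac\psi\lambda\Big)+D\log\Big(1+\frac1\lambda\Big)+o(D).\tag{A.8}
$$

Note that $\log\Lambda=p(\log\lambda+\lambda/2)+O(\log p)$.

For the upper bound, put $\alpha=aw$ and $\eta=h_0w$, where $a,h_0\le p$. Drop the constraint on the total size of the forests, and drop the area penalties of $\mathbf t_1,\mathbf t_2$. The sum over these two forests and $h_1,h_2$ is then $(1+1/\lambda)^D$. By Lemma 4 with $x=\log(1+w)$, the sum over $\mathbf t_0$ is at most $\exp\{-w^{-1}\int_0^\eta\sigma+O(1)\}$. Since $k!\ge(k/e)^k$, this sum and the two fractions in (A.7) together contribute at most $\exp\{\Psi(\alpha,\eta)/w+O(1)\}$. There are $O(p^2)$ pairs $(a,h_0)$, so the upper bound follows.

For the lower bound, take a maximizer $(\alpha,\eta)$ of $\Psi$, and put $a=\lfloor\alpha/w\rfloor$ and $h_0=\lfloor\eta/w\rfloor$. Then $\theta_a=\theta(\alpha)+O(1/p)$. Also $\rho_a\ge1/2$, because the mean number of cycles is at most $\sum_{k\ge3}\alpha^k<1/2$. Choose $h_1,h_2$ to maximize their factors in (A.7).

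Apply the lower bound of Lemma 4, with $g=1$ and small $\kappa$, to each forest. For $\mathbf t_0$ this matches the upper bound up to $e^{O(\log p)}$. For $\mathbf t_1,\mathbf t_2$ it costs $e^{O(K)}$ and uses $O(\tau)$ vertices. Including $A$, at most $(1+\kappa+o(1))\mu p/\lambda<p$ vertices have been used. Pad $\mathbf t_0$ to bring the total to $p$. By (A.3) this costs $e^{o(D)}$, and each code is obtained at most $p+1$ times. This proves (A.8).

*(2) Conditions (g1)–(g4).* Return to the value of $\lambda$ in (A.5). We restrict the upper bound of step (1) to each failure event and divide by (A.8).

If (g1) fails, then $\alpha\le1/e$, and on this region $\Psi\le\psi-c$ by Lemma 5. In the upper bound, $h_i$ is weighted as a $\mathrm{Bin}(D_i,1/(1+\lambda))$ variable. Given $h_1,h_2$, the number of children of the roots is weighted as a Poisson variable with mean $h_1+h_2\le D$. Chernoff bounds thus handle (g3) and the second part of (g4). If the first part of (g4) fails, the area penalty that we dropped is at most $e^{-cD}$.

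For (g2), let $p-Y$ be the number of vertices counted in that condition, and multiply (A.7) by $(1+w)^{HY}$. Every vertex outside the last $H$ trees of a forest receives $H$ units of area from the roots of those trees. So the bounds for $\mathbf t_1,\mathbf t_2$ are unchanged, and Lemma 4 applies to the first $(h_0-H)_+$ trees of $\mathbf t_0$. The exponent $\Psi/w$ is therefore increased by at most $H(\alpha+\sigma(\eta))$. Since $Hw\to0$, compactness gives

$$
\max_{0\le\alpha,\eta\le\lambda}\{\Psi/w+H(\alpha+\sigma(\eta))\}\le\psi/w+(\mu+o(1))H.
$$

If (g2) fails, the inserted factor is at least $\exp\{((1-\delta)\lambda-o(1))H\}$, and $(1-\delta)\lambda_r>\mu$. Altogether, (g1)–(g4) fail with probability at most $e^{-c_\varepsilon D}$ under $\widetilde W/Z$.

*(3) Fixing the number of edges.* Draw a code from $\widetilde W/Z$, and let $\mathcal E=n_0+\mathrm{Bin}(N,w/(1+w))$. By (A.5) and (A.8), for small $y$,

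$$
\mathbb Ee^{y\mathcal E}=\frac{Z(\lambda e^y)}{Z(\lambda)}=\exp\{yn+O(py^2+D|y|)+o(D)\}.
$$

Taking $y=\pm\kappa\sqrt{D/p}$ with $\kappa$ arbitrarily small shows that $\mathcal E-n=o(\tau)$ in probability. The binomial variable has standard deviation $O(\sqrt p)=o(\tau)$. Hence, with probability tending to one, its mean has order $p$ and lies within $o(\tau)$ of $m$. For such codes, Stirling's formula shows that the last factor in (A.6) is $e^{-o(D)}$. Therefore

$$
R=\binom p{D_1}\binom p{D_2}w^{-n}Z(\lambda)\,e^{o(D)}.\tag{A.9}
$$

By (A.6) and (A.9), the conclusion of step (2) transfers to $W/R$. Finally, if (g1) and (g2) hold but (g5) fails, the last factor in (A.6) is at most $e^{-c_\varepsilon p}$. ∎

*Proof of Theorem 2.* The idea is that the large trees in (g2) can supply or absorb vertices at negligible cost. The forest $\mathbf t_1$ can then be summed over independently of the rest of the code.

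Fix $h_1,h_2$ satisfying (g3), with $\varepsilon$ small enough that both exceed $H$. For a frame $\varphi$ and any list of forests, let $U$ denote (A.4) with the product of weights and the sum of areas taken over that list. The numbers $b,h_0,h_1,h_2,m$ in the formula are left unchanged.

A *stub* is a triple $(\varphi,\mathbf t_0,\mathbf t_2)$ whose forests have $h_0$ and $h_2$ trees. Its *gap* is $b-|\mathbf t_0|-|\mathbf t_2|$. It is *regular* if $N'=N_\varphi-\operatorname{ar}(\mathbf t_0)-\operatorname{ar}(\mathbf t_2)$ satisfies $N'\ge\delta^2p^2/4$ and $|m/N'-w|\le2\varepsilon w$. Let $U_k$ be the sum of $U$ over regular stubs with gap $k$.

All changes of area below are $O(p\tau)=o(p^2)$. Thus, starting from a good code or a regular stub, each added unit of area multiplies $\binom Nm$ by a factor between $e^{-w_+}$ and $e^{-w_-}$, where $w_\pm=(1\pm3\varepsilon)w$.

For $g\in\{0,h_2\}$, put

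$$
J(g)=\tfrac23\sqrt{2w}\,\{(h_1+g)^{3/2}-g^{3/2}\}.
$$

Since $\sigma(x)\sim\sqrt{2x}$, the sum $S$ of Lemma 4 is $J(g)+O(\varepsilon K)$ whenever $x=w_\pm$, the offset is $g$ or $g+1$, and the number of trees is $h_1$ or $h_1-H$. We prove two bounds, in which all sums are over codes with the fixed $h_1,h_2$.

*(1) Lower bound.* There is $k(g)=O(\tau)$ such that

$$
\sum_\omega W_g(\omega)\ge U_{k(g)}\,e^{-J(g)-O(\varepsilon K)}.\tag{A.10}
$$

Indeed, complete a regular stub of gap $k$ by a forest $\mathbf t_1$ with $k$ vertices and area $O(p\tau)$. The resulting code has $W_g\ge U\,q(\mathbf t_1)e^{-w_+(\operatorname{ar}(\mathbf t_1)+gk)}$. Apply Lemma 4 with $x=w_+$, offset $g+1$ and $\kappa=1$. The forests it provides have $O(\tau)$ vertices. Choosing the size that contributes most gives (A.10).

*(2) Upper bound.* For every $0\le k=O(\tau)$,

$$
\sum_{\omega\ \mathrm{good}}W_g(\omega)\le U_k\,e^{-J(g)+O(\varepsilon K)}.\tag{A.11}
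$$

Split $\mathbf t_1$ into its last $H$ trees $\mathbf y$ and its other trees $\mathbf x$. Then

$$
W_g(\omega)\le U(\varphi,\mathbf t_0,\mathbf y,\mathbf t_2)\,q(\mathbf x)\,e^{-w_-\{\operatorname{ar}(\mathbf x)+(g+H)|\mathbf x|\}}.\tag{A.12}
$$

Fix $\mathbf x$, and consider the quadruples $(\varphi,\mathbf t_0,\mathbf y,\mathbf t_2)$ that complete it to a good code. We turn them into regular stubs of gap $k$ by three operations.

First we prune. Put $k_1=k+\tau$ and $\ell=\lceil12k_1H/(\delta p)\rceil=O(\varepsilon K)$. For large $p$ we have $\ell\le\min(H,k_1)$. By (g2), one of the three forests has a run of at most $H$ consecutive trees with at least $\delta p/3$ vertices. Cut this run into at most $2H/\ell$ runs of at most $\ell$ trees. One of them has at least $2k_1$ vertices, and there are two cases.

- If each tree in it has at most $2k_1$ vertices, an initial part of the run has between $2k_1$ and $4k_1$ vertices. Replace each tree of that part by a single vertex.
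- Otherwise some vertex has a subtree with more than $2k_1$ vertices, while each of its children has a subtree with at most $2k_1$. Delete an initial run of these child subtrees with total size between $2k_1$ and $4k_1$.

In either case we remove $k_2\in[k_1,4k_1]$ vertices, preserve the numbers of trees, and do not increase the area. The original is recovered from the case, the location, the number of trees taken out, and the forest $\mathbf s$ that they form. Its $q$-weight is at most $e^\ell q(\mathbf s)$ times the new $q$-weight. For a fixed number of trees, $\sum_{\mathbf s}q(\mathbf s)\le1$. So the total $U$-weight of the originals is at most $2p^2e^\ell=e^{O(\varepsilon K)}$ times that of the distinct pruned quadruples.

Second, we move $\mathbf y$ into $\mathbf t_2$. Just before the last term of $\mathbf t_2$, insert a ramp of length $\tau$ and height $H$, followed by the sequence of $\mathbf y$. The walk $X$ goes from $1$ to $H+1$ and back to $1$ without reaching zero, so the result is a forest with $h_2$ trees. The total area grows by at most $\tau(H+1+C_0\sqrt\tau)+p=O(\varepsilon pK)$. By Lemma 3(2), the ramps have total weight at least $e^{-O(\varepsilon K)}$.

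Third, we pad $\mathbf t_2$ by $|\mathbf x|+k_2-k_1$ vertices. By (A.3), this costs $\exp\{o(K+|\mathbf x|D/p)\}$. The result is a regular stub of gap $k$.

The last two operations can be undone once $k_2$ and the sizes of the pruned $\mathbf y$ and $\mathbf t_2$ are known. Hence the quadruples for our fixed $\mathbf x$ have total $U$-weight at most

$$
U_k\exp\{O(\varepsilon K)+o(|\mathbf x|D/p)\}.
$$

The last error term is absorbed by the factor $e^{-w_-H|\mathbf x|}$ in (A.12). Summing over $\mathbf x$ by Lemma 4 proves (A.11).

*(3) Comparison.* By (g3) and (3.2), $J(h_2)-J(0)=\Gamma+O(\varepsilon K)$. Use (A.11) with $g=h_2$ and $k=k(0)$, and again with $g=0$ and $k=k(h_2)$. Together with (A.10), this gives

$$
\sum_{\omega\ \rm good}W_{h_2}\le e^{-\Gamma+O(\varepsilon K)}\sum_\omega W,\qquad
\sum_{\omega\ \rm good}W\le e^{\Gamma+O(\varepsilon K)}\sum_\omega W_{h_2}.
$$

Sum over $h_1,h_2$ and apply Lemmas 6 and 7. Codes that are not good are negligible, because $W_{h_2}\le W$ and $K=o(D)$. We obtain $I=Re^{-\Gamma+O(\varepsilon K)}$, and $\varepsilon$ is arbitrary. ∎

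*Proof of Theorem 3.* There are $O(p^3)$ types $(n',D_1',D_2')$. Put $j=(n-n')+(D_1-D_1')+(D_2-D_2')$.

Apply (A.6) to such a type, keeping the value of $w$ from (A.5). Lowering $D_1,D_2$ does not increase $Z$. By (A.9),

$$
R(n',D_1',D_2')\le R\,e^{o(D)}(2D/p)^j .
$$

If $j>\varepsilon D$, this is at most $e^{-D}R$ for large $p$. These types are negligible in both $R_\le$ and $I_\le$.

If $j\le\varepsilon D$ and $\varepsilon$ is small, the type satisfies (3.1). Lemma 7 and Theorem 2 hold along every sequence of such types, and hence uniformly. At least half of $R(n',D_1',D_2')$ comes from good codes. For these $N\asymp p^2$, so (A.4) does not decrease when the type is raised to $(n,D_1,D_2)$. Thus $R(n',D_1',D_2')\le2R$, and Theorem 2 gives $I(n',D_1',D_2')\le Re^{-\Gamma+O(\varepsilon K)}$. Sum over types and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.* Suppose that the skeleton of a class has $\Delta$ triangles, of which $\Delta_0$ avoid the hubs. We first show that the number of reduced graphs in the class is at most

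$$
8^\Delta(p+2)^{\Delta_0+2}.\tag{A.13}
$$

The edges in triangles have at most $8^\Delta$ orientations. By Lemma 1, an undirected edge in no triangle is a bridge of a chain component without parents, so it points away from the source of that component. At most $\Delta_0+2$ components without parents contain a hub or a triangle, and we choose their sources. The other components without parents are trees on ordinary vertices. They lie in $A(G)$ for every DAG $G$ of the class, and their orientations do not affect the reduced graph. This proves (A.13).

Fix a small $\varepsilon$. By Lemma 7 and Theorem 2, good codes account for at least half of $R$ in the first encoding of Lemma 6, and at least half of $I$ in the second. In either encoding, draw uniformly a reduced graph with a good code. It has three properties.

- Given the labeled code, any $k\le3$ specified free pairs are all edges with probability $O(p^{-k})$.
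- Given the labeled code, the unforced neighbors of each hub are a uniform subset of at least $p-D$ vertices, independent of the ordinary edges.
- Given the rest of the code, the law of $F$ is invariant under permutations of $A$.

There are $O(p)$ forced edges, so ordinary triangles with at most one forced edge have mean number $O(1)$.

For triangles with exactly two forced edges, it suffices to show that on average $O(p)$ paths of two forced edges have a free pair as their ends. Root the trees of $F$ arbitrarily. Every vertex then has at most two forced ordinary parents, so only paths $y\leftarrow x\to z$ need attention. If $x\notin A$, then $y,z$ are on the stack together and are not a free pair. If $x\in A$, the pair can be free only when one end is in $A$ and the other is in $Q_0$. The mean number of these paths is at most $\sum_{z\in Q_0}\mathbb E(\deg_Fx_z+\deg_Fy_z)\le4p$.

A triangle of three forced edges has the form $x_zy_zz$ with $x_zy_z\in E(F)$. The mean number of these is at most $2p/a=O(1)$. Hence $\mathbb E\Delta_0=O(1)$.

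A triangle through $u$ is an ordinary edge between two neighbors of $u$. The set $Q_1$ spans no edge, and by (g4) it meets $O(D)$ ordinary edges on average. The mean number of such triangles is therefore $O(D\cdot D/p+n(D/p)^2)=O(D^2/p)$. The same holds for $v$.

The logarithm of (A.13) thus has mean $O(\log p+D^2/p)=o(K)$. The number of classes represented is at least the sum of the reciprocals of (A.13) over the reduced graphs under consideration. Jensen's inequality completes the proof. ∎
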